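# An Online Lovász Local Lemma, with an Application to Online Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lovász Local Lemma when the variables arrive one at a time and must be fixed irrevocably. The dependency graph is chosen in advance but is hidden. The algorithm learns only how the current variable affects the conditional probabilities, or pessimistic estimators, of the $m$ bad events.

We give a randomized algorithm that avoids all bad events with high probability whenever the local lemma condition holds on the square of the dependency graph with slack $\Theta(\log m)$. For events of probability $p$ and dependency degree $d$, it suffices that $pd^2\log m$ is at most a small constant. The general criteria previously available were $pm<1$ and $p2^d<1$.

The logarithmic slack is optimal up to a constant factor among all online algorithms. For $\log m\le d\le\sqrt m$, every algorithm fails at some $p=O(1/(d\log m))$. Our algorithm sees only the sum of the estimators. For such algorithms and general estimators, we prove that the threshold is $\Theta(1/(d^2\log m))$ when $d$ lies between a large constant and $2^{(\log m)^{1/3}}$. As an application, we obtain two-sided online rounding of sparse vector jobs with additive error doubly logarithmic in the number of resources.

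## 1. Introduction

In online load balancing with predictions, the prediction yields a fractional assignment, which must be rounded as the jobs arrive. Independent rounding loses a factor of $\Theta\big(\frac{\log m}{\log\log m}\big)$ on $m$ machines. Lattanzi et al. (2020) showed that $O((\log\log m)^3)$ is possible for restricted assignment. Li & Xian (2021) obtained the tight ratio $O\big(\frac{\log\log m}{\log\log\log m}\big)$ for unrelated machines.

Both algorithms beat the union bound by using the shattering method of Beck (1991), which was designed for the Lovász Local Lemma (Erdős & Lovász, 1975). They send the jobs that cause trouble to a second rounding procedure and then add up the two loads. This raises a general question: does the local lemma itself hold online, and at what price?

In the online version, independent variables arrive one by one. When a variable arrives, we learn which bad events contain it and how each possible value would change their conditional probabilities. We must then fix the value permanently. We do not know which events will share variables later. More generally, the conditional probabilities may be replaced by pessimistic estimators, and an event is *violated* if its estimator reaches 1. Section 2 gives the formal model.

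Resampling a variable (Moser & Tardos, 2010) and postponing it (Beck, 1991) are both forbidden here. We know of two earlier general criteria that apply:

- The method of conditional expectations (Erdős & Selfridge, 1973; Raghavan, 1988) works if $pm<1$.
- The sequential procedure of Brandt et al. (2019; 2020) works if $p2^d<1$. It can run online because it only consults numbers stored on pairs of events that contain the current variable.

Once $d\ge\log m$, neither improves on the union bound.

### 1.1. Our Results

Let $p_j$ be the initial probability, or initial estimator, of event $j$. Let $\Gamma(j)$ be the set of events at distance 1 or 2 from $j$ in the dependency graph. Throughout, this graph is fixed before the algorithm makes its random choices.

**Theorem 1.1 (Online local lemma).** *For every $\lambda>0$ there is a randomized online algorithm with the following guarantee. Suppose there are numbers $x_j\in(0,1)$ such that*
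$$2\lambda p_j\ \le\ x_j\prod_{k\in\Gamma(j)}(1-x_k)\qquad\text{for every event } j. \tag{1}$$
*Then each event $i$ is violated with probability at most $x_i/(e^\lambda-1)$.*

The algorithm needs only $\lambda$, and does not use the numbers $x_j$. In each step it evaluates each affected estimator once per possible value.

**Corollary 1.2.** *Suppose all $p_j\le p$ and the dependency degree is at most $d\ge1$. If $2e\lambda p(d^2+1)\le1$, then each event is violated with probability at most $1/(e^\lambda-1)$. In particular, if $m\ge2$ and $17p(d^2+1)\ln m\le1$, then all events can be avoided online with probability at least $1-1/m$.*

For $d=\mathrm{polylog}(m)$, this allows $p=1/\mathrm{polylog}(m)$. For example, a $k$-CNF formula can be satisfied online when $k\ge2\log d+\log\log m+5$. Deterministic algorithms need $k>\log m$ already for $d=\log m$ (Section 4).

Condition (1) differs from the classical one in two ways: it has the slack $2\lambda$, and it uses distance two. Theorem 1.1 avoids all events with $\lambda=O(\log m)$. This much slack is necessary.

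**Theorem 1.3.** *Let $\log m\le d\le\sqrt m$. There is a distribution over $k$-CNF formulas with $m$ clauses and dependency degree at most $d$ such that:*

*(a) $p=2^{-k}\le 144/(d\log m)$;*

*(b) every formula satisfies (1) with $\lambda=(\log m)/6480$;*

*(c) every online algorithm falsifies a clause with probability $1-o(1)$.*

Like the method of conditional expectations, our algorithm is *sum-based*: it looks only at the sum of all estimators. For this class, distance two is necessary as well, and Corollary 1.2 is tight in both parameters.

**Theorem 1.4.** *There are constants $C,d_0$ such that the following holds for $d_0\le d\le2^{(\log m)^{1/3}}$. For every randomized sum-based algorithm, there is an instance with general estimators, $m$ events, degree at most $d$ and all $p_j=C/(d^2\log m)$, on which the algorithm violates an event with probability $1-o(1)$.*

For unrestricted algorithms, we leave open where the exponent of $d$ lies between 1 and 2.

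Finally we return to rounding. There are $m\ge16$ resources and a sequence of jobs fixed in advance. Each job arrives with a distribution over finitely many *options*. An option is a vector in $[0,1]^m$ with at most $r$ nonzero entries, and $r$ is known. We must pick one option immediately. Let $F_i$ be the total expected load of resource $i$ under the given distributions, and let $L_i$ be its actual final load.

**Theorem 1.5.** *Each of the following can be achieved online with probability at least $1-1/m$, for any number of jobs.*

*(a) Given $\epsilon\in(0,\frac12]$, every $i$ satisfies $|L_i-F_i|\le\epsilon F_i+O\big(\frac1\epsilon\log\frac{r\log m}{\epsilon}\big)$.*

*(b) If all $F_i\le1$, then every $i$ satisfies $L_i=O\big(\frac{\log(r\log m)}{\log\log(r\log m)}\big)$.*

Part (b) with $r=1$ recovers the randomized rounding theorem of Li & Xian (2021). Larger $r$ covers vector scheduling and routing on paths of length at most $r$. The lower bound on $L_i$ in (a) covers max-min allocation.

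### 1.2. Our Techniques

The method of conditional expectations picks the value that minimizes the sum of the estimators. We replace the minimum by a soft minimum, using the familiar exponential weights. There is no second phase and no marking of events.

The difficulty is that every choice is now biased by nearby estimators, which were themselves affected by earlier biased choices. So distant events are no longer independent. For each event we construct a supermartingale as a sum over sets of events. It uses the whole hidden graph and appears only in the analysis. The main point is to choose the family of sets so that its restriction to any clique has a simple form (Lemma 3.1).

### 1.3. Related Work and Borrowed Ideas

Our family of sets is built from 2-trees, which go back to Beck (1991) and Alon (1991). The "interesting sets" of Li & Xian (2021) are a variant, and 2-tree expansions also appear in recent counting algorithms (Jain et al., 2026).

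Section 4 combines a halving construction in the spirit of Azar et al. (1995) with the device of guessing the algorithm's choices on many small copies, as in Lattanzi et al. (2020). The estimator in Section 6 is the potential that Li & Xian use for deterministic rounding. Both rounding papers also reduce degrees by random sampling.

Other models give the algorithm more power. Dynamic algorithms for the local lemma (Haeupler et al., 2026) may change earlier values. Distributed and local computation algorithms (Chung et al., 2017; Achlioptas et al., 2018) may inspect the constraints around a variable before fixing it. Doubly logarithmic bounds also arise in online balancing of sparse i.i.d. vectors (Altschuler & Tikhomirov, 2025), where the input is random.

## 2. Preliminaries

We write $\log$ for the base-2 logarithm. The lower bounds are for sufficiently large $m$, and $o(1)$ refers to $m\to\infty$. For a graph $G$, the set $N[I]$ consists of $I$ and its neighbors. The graph $G^2$ joins vertices at distance 1 or 2. For a vector $M$ and a set $K$, let $M(K)=\sum_{j\in K}M_j$.

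**Definition 2.1.** *An instance has a graph $G$ on a set $V$ of $m$ events, an initial vector of estimators $M_0=(p_j)_{j\in V}\ge 0$, and finitely many steps. In step $t$ the algorithm is shown:*

- *a clique $K_t$ of $G$;*
- *a distribution $P_t$ with finite support $\Omega_t$;*
- *for every $\omega\in\Omega_t$, a vector $M_t^\omega\in\mathbb R_{\ge0}^V$ that agrees with $M_{t-1}$ outside $K_t$.*

*These satisfy, in every coordinate,*
$$\mathbb E_{\omega\sim P_t}[M_t^\omega]\le M_{t-1}. \tag{2}$$
*The algorithm picks $\omega_t\in\Omega_t$, and $M_t:=M_t^{\omega_t}$. Event $j$ is violated if $M_{t,j}\ge1$ for some $t$.*

The graph $G$ is fixed in advance, but the data of step $t$ may be any function of $\omega_1,\dots,\omega_{t-1}$. The algorithm is told neither $G$ nor the number of steps.

The usual *variable setting* is a special case. There, events $A_j$ are determined by independent variables $X_1,X_2,\dots$, and two events are adjacent if they share a variable. We let $P_t$ be the law of $X_t$, let $K_t$ be the set of events containing $X_t$, and put
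$$M_{t,j}=\Pr[A_j\mid X_1=\omega_1,\dots,X_t=\omega_t].$$
If $A_j$ holds under the final assignment, then $j$ is violated.

An algorithm is *sum-based* if, besides the parameters $m,d,p$, it uses only the distributions $P_t$ and the numbers $M_t^\omega(V)$ seen so far.

## 3. Online Algorithm for the Local Lemma

In this section we state the algorithm, define the potential function, and prove Theorem 1.1.

**Algorithm 1.** In step $t$, choose $\omega\in\Omega_t$ with probability proportional to
$$P_t(\omega)\exp\big(-\lambda M_t^\omega(K_t)\big).$$

The difference $M_t^\omega(V)-M_t^\omega(K_t)$ does not depend on $\omega$, so the algorithm is sum-based.

### 3.1. The Potential Function

Fix an event $i$. A *core* of a set $S\subseteq V$ is a set $I$ such that

- $i\in I$ and $I\subseteq S\subseteq N[I]$, and
- $I$ is independent in $G$, and $G^2[I]$ is connected.

Let $\mathcal S$ be the family of sets that have a core. Define
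$$\Phi(M):=\sum_{S\in\mathcal S}\ \prod_{j\in S}\big(e^{\lambda M_j}-1\big).$$
Each set is counted once, however many cores it has. Since $\{i\}\in\mathcal S$, we have
$$\Phi(M)\ge e^{\lambda M_i}-1. \tag{3}$$

**Lemma 3.1.** *Let $K$ be a clique and $R\subseteq V\setminus K$. Put $B_R=\{k\in K:R\cup\{k\}\in\mathcal S\}$. For every nonempty $U\subseteq K$, we have $R\cup U\in\mathcal S$ if and only if $U\cap B_R\ne\emptyset$.*

*Proof.* Suppose $I$ is a core of $R\cup U$. As $I$ is independent, it has at most one vertex in $U$. Let $k$ be that vertex if it exists, and any vertex of $U$ otherwise. Then $I$ is a core of $R\cup\{k\}$, so $k\in U\cap B_R$.

Conversely, let $k\in U\cap B_R$ and let $I$ be a core of $R\cup\{k\}$. If $U\subseteq N[I]$, then $I$ is a core of $R\cup U$. Otherwise take $k'\in U\setminus N[I]$. It is adjacent to $k\in N[I]$, so its distance from $I$ is exactly 2. Thus $I'=I\cup\{k'\}$ is independent in $G$ and connected in $G^2$. Moreover $R\subseteq N[I]$ and $U\subseteq K\subseteq N[\{k'\}]$. So $I'$ is a core of $R\cup U$. □

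**Lemma 3.2.** *Under Algorithm 1, $\Phi(M_t)$ is a supermartingale.*

*Proof.* Condition on the first $t-1$ choices. Write $K=K_t$, $P=P_t$, $M=M_{t-1}$ and $M^\omega=M_t^\omega$. For any vector $M'$ and any $B\subseteq K$,
$$\sum_{U\subseteq K:\,U\cap B\neq\emptyset}\ \prod_{j\in U}(e^{\lambda M'_j}-1)=e^{\lambda M'(K)}\big(1-e^{-\lambda M'(B)}\big)=:f_B(M').$$
Group the sets $S\in\mathcal S$ by $R=S\setminus K$. By Lemma 3.1, every $M'$ that agrees with $M$ outside $K$ satisfies
$$\Phi(M')=\sum_{R\subseteq V\setminus K}\Big(\prod_{j\in R}(e^{\lambda M_j}-1)\Big)\Big(\mathbf 1[R\in\mathcal S]+f_{B_R}(M')\Big).$$
The coefficients are nonnegative and do not depend on $M'$. So it is enough to show that no $f_B$ increases in expectation. The weight used by the algorithm cancels the first factor of $f_B$, which gives
$$\mathbb E[f_B(M_t)]=\frac{\mathbb E_{\omega\sim P}\big[1-e^{-\lambda M^\omega(B)}\big]}{\mathbb E_{\omega\sim P}\big[e^{-\lambda M^\omega(K)}\big]}\le\frac{1-e^{-\lambda M(B)}}{e^{-\lambda M(K)}}=f_B(M).$$
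Here we applied Jensen's inequality and (2) to both the numerator and the denominator. □

### 3.2. Proof of Theorem 1.1

It remains to bound the initial potential, which is a standard count of connected sets. Let $y_j=e^{\lambda p_j}-1$, and let the *weight* of a set $S$ be $\prod_{j\in S}y_j$. Condition (1) gives $\lambda p_j<1/2$, and hence $y_j\le2\lambda p_j$.

**Lemma 3.3.** *Assume (1). For every $j$, the sets $S\ni j$ with $G^2[S]$ connected have total weight at most $x_j$.*

*Proof.* Let $T_h(j)$ be the total weight of such sets of size at most $h$, so $T_0(j)=0$. Every component of $G^2[S\setminus\{j\}]$ contains a vertex of $\Gamma(j)$. Assign each component to its first such vertex in a fixed order. Different components receive different vertices. By induction on $h$,
$$T_h(j)\le y_j\prod_{k\in\Gamma(j)}\big(1+T_{h-1}(k)\big)\le x_j\prod_{k\in\Gamma(j)}(1-x_k)(1+x_k)\le x_j.\qquad□$$

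Every $S\in\mathcal S$ contains $i$ and is connected in $G^2$, so $\Phi(M_0)\le x_i$. If $i$ is violated, then by (3) the potential reaches $e^\lambda-1$. By Lemma 3.2 and Ville's inequality (Theorem B.1), this has probability at most $x_i/(e^\lambda-1)$. This proves Theorem 1.1.

For Corollary 1.2, take $x_j=1/(d^2+1)$. Since $|\Gamma(j)|\le d^2$, the right side of (1) is at least $1/(e(d^2+1))$. The second statement follows by taking $\lambda=3\ln m$ and using the union bound.

## 4. Lower Bound for All Algorithms

In this section we prove Theorem 1.3. The variables are uniform bits, and the bad events are falsified clauses. When a variable arrives, the algorithm sees all its occurrences with their signs.

We start with deterministic algorithms. Take $m=2^k$ clauses. In each of $k$ rounds, pair up the unsatisfied clauses and give each pair a new variable with opposite signs. At the end, pad all clauses to width $k$ with private variables. One clause is falsified, although $p=1/m$ and $d\le\log m$. The same construction defeats randomized algorithms if the graph may depend on their choices.

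With a fixed graph, we have to guess the outcome of each match. To gain a factor of $d$, we play the tournament with teams of clauses and halve the teams after each match.

**Construction.** Let $g$ be the largest power of two that is at most $d/3$. Let $2^r$ be the largest power of two that is at most $(\log m)/12$. Then $g>d/6\ge2^{r+1}$ and $2^r>(\log m)/24$.

A gadget is a complete binary tree of height $r$. Each leaf has its own *team* of $g$ clauses. We process the internal nodes bottom-up. At a node of height $h$, the two children have teams of size $g/2^{h-1}$, and we do the following.

1. Release a variable that is positive in one team and negative in the other. Secretly guess its value uniformly at random. Keep the team whose literal is false under the guess.
2. Split the kept team into equal halves. Release a variable that is positive in one half and negative in the other, and again guess its value. The half whose literal is false under the guess is the team of the node.

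The root team has $2^s$ clauses, where $s=\log g-r\ge1$. Release $s$ more variables, and give these clauses all $2^s$ sign patterns on them. They now have width $k:=2r+s=r+\log g$. Pad all other clauses to width $k$ with private variables.

The formula consists of $\lfloor m/(g2^r)\rfloor$ independent gadgets, together with isolated clauses that bring the total to $m$.

*Proof of Theorem 1.3.* We have $p=1/(g2^r)\le144/(d\log m)$, which is (a).

Let $L$ be a leaf team. Then $N[L]$ is contained in the union of $L$ and the teams of the siblings along the path from the leaf to the root. There is one such sibling at each height $0,\dots,r-1$. Hence $|N[L]|\le3g\le d$, which bounds the degree.

For (b), let $\ell(j)$ be the greatest height of a team containing $j$, and put
$$x_j=\frac{(3/2)^{\ell(j)}}{60g}.$$
In a team $T$ of height $h$, all members have $\ell(j)\ge h$, and at most $g/2^\ell$ of them have $\ell(j)=\ell$. Therefore
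$$x(T)\le\frac1{60}\sum_{\ell\ge h}\Big(\frac34\Big)^\ell=\frac1{15}\Big(\frac34\Big)^h.$$
It follows that $x(N[L])\le\frac1{15}+\frac4{15}=\frac13$ for every leaf team $L$. So $\prod_{j'\in N[L]}(1-x_{j'})\ge\frac23$.

Every team is a subset of a single leaf team, and $j$ meets at most $\ell(j)+1$ opposing teams. Thus $\Gamma(j)$ is covered by at most $\ell(j)+2$ sets of the form $N[L]$. The right side of (1) is then at least
$$\frac{(3/2)^{\ell(j)}}{60g}\Big(\frac23\Big)^{\ell(j)+2}=\frac1{135g}=\frac{2^rp}{135}\ge 2\cdot\frac{\log m}{6480}\cdot p .$$
For the isolated clauses we take $x_j=1/2$.

For (c), observe that a guess affects only later arrivals. Conditioned on the past, it agrees with the algorithm's choice with probability $1/2$. A gadget has fewer than $2^{r+1}$ guesses, so all of them are right with conditional probability at least $m^{-1/6}$. In that case the first $2r$ literals of every root clause are false, and any assignment of the last $s$ variables falsifies one of these clauses. There are $\Omega(\sqrt m/\log m)$ gadgets, so this happens in some gadget with probability $1-o(1)$. □

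## 5. Lower Bound for Sum-Based Algorithms

In this section we prove Theorem 1.4. We first describe two procedures for the adversary, and then combine them.

In every step, $P_t$ is uniform on $\{-1,+1\}$, and choosing $\xi_t$ changes the sum of the estimators by exactly $\delta\xi_t$, for a fixed $\delta>0$. A sum-based algorithm sees the same input on all such instances. So the law of $\xi_1,\xi_2,\dots$ depends only on the algorithm. Define the *bias*
$$b_t:=-\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}].$$
It is a function of the earlier choices, so the instance may use it to decide which estimators move in step $t$. A small bias lets an estimator climb. A large bias lets the adversary move value from some events to another.

### 5.1. Two Procedures

A *climb* acts on a clique of total value $u$ and has a target $v\ge u$. Each step multiplies all estimators in the clique by a common factor, so that their total changes by $\delta\xi_t$. The climb succeeds when the total is at least $v$. It fails when the total is less than $\delta$.

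**Lemma 5.1.** *Suppose $u\ge2\delta$, $0<\beta\delta\le\frac12$, and all steps of the climb have $b_t\le\beta\delta$. Then the climb ends almost surely, and it succeeds with probability at least $\frac u{2v}e^{-4\beta v}$.*

A *transfer* with parameters $\beta,W$ acts on a clique consisting of a receiver and some donors. Let $\sigma=\beta\delta/800$. Each step multiplies the receiver by $1-\sigma\xi_t$. It also multiplies the donors by a common factor, so that the total of the clique changes by $\delta\xi_t$. The transfer succeeds when the receiver has value at least $2W$. It fails if this has not happened after $N=\lceil200W/(\beta\delta^2)\rceil$ steps.

**Lemma 5.2.** *Let $A=1600$ and $a=A/\beta$, and suppose $\delta\le a\le W$ and $\beta\delta\le1$. Suppose the receiver starts at value at least $a$, the donors start with total at least $6W$, and all steps have $b_t\ge\beta\delta$. Then all values stay nonnegative, and the transfer succeeds with probability at least $0.99$.*

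Both lemmas are proved in Appendix A. In both procedures, the change of each estimator is $\xi_t$ times a number determined by the past. So (2) holds with equality.

### 5.2. Proof of Theorem 1.4

Let $p=C/(d^2\log m)$, $\delta=p/(8A)$, $q=\frac12e^{-272A}$ and $d_0=200/q$. Let $\kappa^*$ be the largest power of two that is at most $qd/200$. For $\kappa\in\{1,2,4,\dots,\kappa^*\}$, put $\beta_\kappa=A/(\kappa^2p)$. Then $4\beta_\kappa\delta\le\frac12$.

A step has *class* 0 if $b_t<\delta\beta_{\kappa^*}$. Otherwise its class is the smallest $\kappa$ with $b_t\ge\delta\beta_\kappa$. In a class $\kappa\ge2$ we also have $b_t<4\delta\beta_\kappa$.

**Claim 5.3.** *If $C$ is large enough, each class has a gadget with $m^{o(1)}$ events and degree at most $d$, with the following property. When run on steps of that class, it ends almost surely, and it violates an event with probability at least $m^{-1/4}$.*

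*Proof.* For class 0, a single event climbs from $p$ to 1. Since $\kappa^*\ge qd/400$, we have $\beta_{\kappa^*}\le\frac{400^2A}{q^2C}\log m$. For large $C$, Lemma 5.1 gives success probability at least $\frac p2m^{-1/8}\ge m^{-1/4}$.

For class $\kappa\ge1$, let $a=\kappa^2p=A/\beta_\kappa$. The events are the nodes of a complete $\lfloor d/2\rfloor$-ary tree of height $H=\lceil\log(1/p)\rceil+1$. Each node forms a clique with its children, so the degree is at most $d$. There are at most $d^{H+1}=2^{O((\log m)^{2/3})}$ nodes.

The gadget has two phases, each processing nodes in post-order. The probability bounds for a subtree hold conditioned on everything that happens before that subtree is processed.

*Phase 1.* At a leaf, run a climb on the leaf alone. At an internal node with at least 8 *active* children, *select* 8 of them and run a climb on the node together with these children. In both cases the target is $\kappa$ times the starting total, and the node becomes active if the climb succeeds. No other node becomes active.

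A node has value in $[\kappa p,2\kappa p]$ when it becomes active. So every target is at most $\kappa(p+16\kappa p)\le17a$. For $\kappa\ge2$, Lemma 5.1 with $\beta=4\beta_\kappa$ shows that each climb succeeds with probability at least $q/\kappa$. For $\kappa=1$, each climb succeeds without taking a step.

By induction, every node becomes active with probability at least $q/(2\kappa)$. Indeed, the number of active children dominates a binomial variable with mean $\lfloor d/2\rfloor q/(2\kappa)\ge32$. By Chebyshev's inequality, it is at least 8 with probability at least $1/2$.

*Phase 2.* If the root is active, take one of its selected children $z$. Following selected children from $z$ gives a complete 8-ary tree of height $H-1$. Each of its nodes has been multiplied by at least $\kappa$ twice, so it has value at least $a$.

Call its leaves *good*. At a node of height $h\ge1$ with at least 6 good children, run a transfer from these children to the node, with parameters $\beta_\kappa$ and $W=2^{h-1}a$. The node is good if the transfer succeeds, in which case its value is at least $2^ha$.

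By Lemma 5.2 and induction, each node fails to be good with probability at most $0.1$, because $0.01+\binom83(0.1)^3\le0.1$. If $z$ is good, its value is at least $2^{H-1}p\ge1$. The overall success probability is at least $0.9q/(2\kappa)\ge1/d\ge m^{-1/4}$. □

For each of the $O(\log d)$ classes, take $\lceil\sqrt m\rceil$ disjoint copies of its gadget, to be run one after another. Add isolated events to bring the total to $m$. This fixes the graph. The instance gives step $t$ to the current copy of the class of $b_t$. It stops when some class has finished all its copies, which happens almost surely.

For the analysis only, let the remaining classes finish on artificial steps whose biases lie in their ranges. The class of a step is determined before its sign is chosen, so Claim 5.3 applies to each copy conditioned on the history before it starts. The probability that some class has no successful copy is at most
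$$O(\log d)\,(1-m^{-1/4})^{\sqrt m}=o(1).$$
In particular, with probability $1-o(1)$, the class that finished on real steps contains a violated event. Truncating the instance after sufficiently many steps loses another $o(1)$. This proves Theorem 1.4.

## 6. Online Rounding

In this section we derive Theorem 1.5 from Corollary 1.2. We reduce the degree by sampling options and cutting each resource into short blocks. The number of blocks may be unbounded, so we use the bound for a single event in place of a union bound over blocks.

Fix $\epsilon\in(0,\frac12]$, and let $\Lambda=C'\ln(r\ln m/\epsilon)$ for a large constant $C'$. Fix a set $\Theta$ of at most two real numbers, each of absolute value at most $\Lambda$.

**Sampling.** When a job arrives, draw $s=\lceil3\ln m/\epsilon\rceil$ independent options from its distribution. Replace the distribution by the uniform one on these samples. Let $F_i'$ be the resulting expected loads. Theorem B.2, applied to $sF_i'$, shows that with probability at least $1-2/m^2$,
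$$|F_i'-F_i|\le\epsilon F_i+1\quad\text{for all } i. \tag{4}$$
From now on, condition on all the samples.

**Blocks.** For a resource $i$ and an integer $k\ge0$, the *$(i,k)$-size* of an option $v$ is $2^kv_i$ if $v_i\in(2^{-k-1},2^{-k}]$, and 0 otherwise. A job is *relevant* to $(i,k)$ if its expected $(i,k)$-size is positive. In that case the expected size exceeds $1/(2s)$.

Cut the jobs relevant to $(i,k)$ into consecutive blocks, closing a block once its total expected size is at least $\Lambda/\epsilon^2$. Each block has at most $\ell:=2s(\Lambda/\epsilon^2+1)$ jobs. The blocks can be formed online, and they do not depend on the options we pick.

**Estimators.** For each block and each $\theta\in\Theta$, create an event with estimator
$$\exp\big(-\Lambda+\theta Y-(e^\theta-1)\bar Y\big).$$
Here $Y$ and $\bar Y$ are the actual and the expected total size of the jobs of the block seen so far. Theorem B.2 gives (2).

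A job affects at most $2sr$ events, so the degree is at most $d=2sr\ell$. Run Algorithm 1 with $\lambda=\ln(1+m^3\ell)$. Both $d$ and $\lambda$ are bounded by fixed polynomials in $r\ln m/\epsilon$ and $\Lambda$. So $2e\lambda e^{-\Lambda}(d^2+1)\le1$ for large $C'$. By Corollary 1.2, each event is violated with probability at most $1/(m^3\ell)$.

**Lemma 6.1.** *With probability at least $1-2/m^2$, every $i$ and every $\theta\in\Theta$ satisfy*
$$\theta L_i\le(e^\theta-1+2\epsilon^2)F_i'+4\Lambda.$$

*Proof.* Fix $i$ and $\theta$, and give each block of $(i,k)$ the weight $2^{-k}$. For each $k$, at most one block is not closed. So the total weight $w$ is at most $2+\epsilon^2F_i'/\Lambda$. By Markov's inequality, the violated blocks have weight at most $w/\ell$, except with probability $m^{-3}$.

The final value of $\theta Y-(e^\theta-1)\bar Y$ is at most $\Lambda$ for a block that is not violated. It is at most $\Lambda\ell$ for every block. Summing with the weights gives $\theta L_i-(e^\theta-1)F_i'\le2\Lambda w$. A union bound over $i$ and $\theta$ completes the proof. □

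For Theorem 1.5(a), take $\Theta=\{\epsilon,-\epsilon\}$. Since $e^\theta-1\le\theta+\theta^2$ for $|\theta|\le1$, Lemma 6.1 gives $|L_i-F_i'|\le3\epsilon F_i'+4\Lambda/\epsilon$. Combine this with (4) and rescale $\epsilon$ by a constant.

For (b), take $\epsilon=\frac12$ and $\Theta=\{\frac12\ln\Lambda\}$. Then $F_i'\le\frac52$ by (4), and Lemma 6.1 gives $L_i=O(\Lambda/\ln\Lambda)$. In both cases the failure probability is at most $4/m^2\le1/m$.

## 7. Discussion

Under condition (1), the slack needed to make the local lemma online is $\Theta(\log m)$. The main remaining question is whether $pd\log m\le c$ suffices for some constant $c>0$. By Theorem 1.4, an algorithm that achieves this for general estimators must use more than their sum.

## A. Omitted Proofs

### A.1. Proof of Lemma 5.1

Every step goes up with probability at least $1/4$, and the total stays in a bounded interval. So the climb ends almost surely.

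Let $\gamma=4\beta$. Since $\tanh(2y)\ge y$ on $[0,\frac12]$, we have $b_t\le\tanh(\gamma\delta/2)$. Hence, conditioned on the past,
$$\mathbb E[e^{\gamma\delta\xi_t}]=\cosh(\gamma\delta)-b_t\sinh(\gamma\delta)\ge1.$$
So $e^{\gamma S}$ is a bounded submartingale, where $S$ is the current total. The final total is less than $v+\delta$ on success and less than $\delta$ on failure. If $\pi$ is the success probability, optional stopping gives $e^{\gamma u}\le\pi e^{\gamma(v+\delta)}+(1-\pi)e^{\gamma\delta}$. Therefore
$$\pi\ge\frac{e^{\gamma(u-\delta)}-1}{e^{\gamma v}-1}\ge\frac{\gamma(u-\delta)}{\gamma v\,e^{\gamma v}}\ge\frac u{2v}e^{-4\beta v}.\qquad□$$

### A.2. Proof of Lemma 5.2

Let $X$ be the value of the receiver. We may assume that it starts below $2W$, as otherwise the transfer succeeds at once. Let $D=-\delta\sum\xi_t$, where the sum is over the steps of the transfer so far. Thus $D$ is the decrease of the total of the clique.

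We have $N\le400W/(\beta\delta^2)$ and $\ln(1-\sigma\xi_t)\ge-\sigma\xi_t-\sigma^2$. If $D\ge W$ after at most $N$ steps, then
$$\ln\frac Xa\ge\frac{\sigma W}\delta-\sigma^2N\ge\frac{\beta W}{800}-\frac{\beta W}{1600}=\frac Wa\ge\ln\frac{2W}a,$$
and the transfer has succeeded.

So before every step we have $D<W$ and $X<2W$. After either outcome of the step we have $D\le2W$ and $X\le3W$. The donors therefore keep a total of at least $6W-2W-3W>0$, which proves nonnegativity.

Let $\tau\le N$ be the number of steps taken. Each step increases $D$ by at least $\beta\delta^2$ in conditional expectation, so $\beta\delta^2\,\mathbb E[\tau]\le2W$. Failure requires $\tau=N$. By Markov's inequality, this has probability at most $2W/(\beta\delta^2N)\le0.01$. □

## B. Concentration Bounds

**Theorem B.1 (Ville's inequality).** *If $Z_0,Z_1,\dots$ is a nonnegative supermartingale and $y>0$, then $\Pr[\exists t:Z_t\ge y]\le\mathbb E[Z_0]/y$.*

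**Theorem B.2 (Chernoff bound).** *If $Z$ takes values in $[0,1]$ and $\theta\in\mathbb R$, then $\mathbb E[e^{\theta Z}]\le\exp\big((e^\theta-1)\mathbb E[Z]\big)$. If $X$ is a sum of independent such variables and $\mu=\mathbb E[X]$, then for $\epsilon\in(0,1]$ and $s>0$,*
$$\Pr\big[|X-\mu|>\epsilon\mu+s\big]\le2e^{-\epsilon s}.$$

The first statement follows from convexity. The second follows from the first by Markov's inequality with $\theta=\pm\epsilon$.
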